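# Optimal Prior Information for Joint-Sparse Recovery from Multiple Measurement Vectors via Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which prior information is best for convex joint-sparse recovery when every prior is charged for its description length. An $n\times l$ matrix with $k$ nonzero Gaussian rows of arbitrary scales is sensed by one $m\times n$ Gaussian matrix. The decoder also receives $\beta k\ln(n/k)$ nats of prior information, where $0\le\beta<1$. For $k=n^{\theta+o(1)}$ with $0<\theta<1$, and $l=n^{o(1)}$, we prove that the least number of measurements, over all priors and all convex regularizers, is asymptotically

$$k+(1-\beta)\kappa k,\qquad\text{where }\kappa>1\text{ solves }\ \kappa-1-\ln\kappa=\tfrac2l\ln\tfrac nk .$$

The optimum is attained by naming about $\beta k$ nonzero rows. When $l\ll\ln n$, a superset of the support and $\ell_{2,1}$-$\ell_{2,1}$ minimization are also optimal. When $l\gg\ln n$, the first saves nothing and the second obtains exactly half of the possible saving.

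## 1. Introduction

### 1.1 Background and Problem Definition

In compressive sensing with multiple measurement vectors (MMVs), signals with a common support are sensed by the same matrix. Let $X_0\in\mathbb R^{n\times l}$ have $k$ nonzero rows, let $A\in\mathbb R^{m\times n}$ have independent standard normal entries, and let $Y=AX_0$. A convex decoder solves

$$(\text{Mconvex})\qquad \min_X f(X)\quad\text{s.t.}\quad AX=Y,$$

and succeeds if $X_0$ is the only solution. The usual choice $f(X)=\|X\|_{2,1}$ is called (ML1). Extending Mota *et al.* [2], Hu *et al.* [1] add a prior $W$ and solve

$$(\text{ML1P})\qquad \min_X \|X\|_{2,1}+\lambda\|X-W\|_{2,1}\quad\text{s.t.}\quad AX=Y .$$

They compare priors consisting of exact rows, correct signs, or random values on correct rows. Their explanation involves the support of $W$ and a *cosine term*, which measures the angles between the rows of $X_0$ and those of $X_0-W$.

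These priors carry very different amounts of information. In the video application that motivates [1], the prior comes from key frames and has to be paid for. We therefore ask: **at a given description length, which prior is best, and is (ML1P) the best way to use it?**

A *scheme with $B$ nats* is a list $\mathcal F$ of at most $e^B$ convex functions $\mathbb R^{n\times l}\to\mathbb R$, together with a rule that selects one of them from $X_0$. Neither depends on $A$. For example, (ML1P) with fixed $\lambda$ and at most $e^B$ possible values of $W$ is a scheme. We assume no separability or symmetry.

We use the average-case signal model of Eldar and Rauhut [3]:

$$X_0=\sum_{t=1}^k c_t\,e_{i_t}g_t^T .$$

The distinct indices $i_t$ and the scales $c_t\in(0,1]$ are arbitrary, and the $g_t\sim N(0,I_l)$ are independent. A scheme *succeeds* if its success probability tends to 1 uniformly in the indices and scales. It *fails* if that probability tends to 0 for some choice of them. Throughout, $n\to\infty$ and

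$$k=n^{\theta+o(1)},\qquad l=n^{o(1)},\qquad L:=\ln(n/k),\qquad B=(\beta+o(1))kL,$$

with $\theta\in(0,1)$ and $\beta\in[0,1)$ fixed.

Earlier work fixes the prior or the program. Program (ML1) and its noisy version are analyzed for a common matrix in [3, 4], and for a dense Gaussian operator in [5]. Tools for a given convex program with a matrix variable appear in [6, 7]. The papers [8, 9, 10] optimize the weights of a norm for given support information. Traonmilin *et al.* [11] optimize over convex regularizers under restricted isometry criteria, and Celentano and Montanari [12] bound the error of convex penalties for a single vector. To our knowledge, no published result optimizes over both the prior and the convex program for MMVs.

### 1.2 Contributions of This Paper

- We find the threshold over all schemes (Theorems 3.1 and 3.3). To first order, no description of signs, directions or magnitudes is more valuable than the locations of nonzero rows.
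- The case $B=0$ shows that $\|\cdot\|_{2,1}$ is first-order optimal among all convex regularizers for a common sensing matrix.
- We show that the comparison between priors changes with the number of measurement vectors (Theorems 4.1 and 4.2). The first-order thresholds are as follows.

| Use of the $B$ nats | $l\ll L$ | $l\gg L$ |
|---|---|---|
| Not used | $2kL/l$ | $2k$ |
| Superset of the support | $2(1-\beta)kL/l$ | $2k$ |
| Best $W$ and $\lambda$ in (ML1P) | $2(1-\beta)kL/l$ | $(2-\beta/2)k$ |
| Best scheme | $2(1-\beta)kL/l$ | $(2-\beta)k$ |

### 1.3 Notations

Rows of a matrix $H$ are written $h^i$ and treated as vectors in $\mathbb R^l$. The columns of $A$ are $a_j$. For an index set $J$, $H_J$ keeps rows, while $A_J$ keeps columns. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|H\|_{2,1}=\sum_i\|h^i\|$.

The support of $X_0$ is $S$. We write $g_t=r_tu_t$, with $u_t$ on the unit sphere $\mathbb S\subset\mathbb R^l$, and also $u^{i_t}=u_t$. "W.h.p." means with probability $1-o(1)$.

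Let $\varphi(y)=y-1-\ln y$ for $y\ge1$ and $\varphi(y)=0$ on $[0,1]$. Define $\kappa>1$ by $\varphi(\kappa)=2L/l$. Then $\kappa\le 2+4L/l$. Moreover, $\kappa\sim2L/l$ if $l\ll L$, and $\kappa\to1$ if $l\gg L$.

A class of schemes has *threshold $k+\Delta$* if the following holds for every fixed $\epsilon\in(0,1)$. Some scheme in the class succeeds when $m-k\ge(1+\epsilon)\Delta$, and every scheme in it fails when $m-k\le(1-\epsilon)\Delta$.

## 2. Conic Geometry

The analysis in [1] applies the kinematic formula of [13] to $\{Z:AZ=0\}$. For $l>1$ this subspace is invariant under right multiplication, so it is not uniformly distributed and the formula does not apply. We work with dual certificates instead.

**Definition 2.1** (Polar of the descent cone). For convex $f:\mathbb R^{n\times l}\to\mathbb R$, let

$$\mathcal N(f,X)=\{Q:\langle Q,X'-X\rangle\le0\text{ whenever }f(X')\le f(X)\}.$$

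**Lemma 2.2** (Properties of the polar cone).

(a) *For every $X$ and $\eta>0$ there is $b>0$ with the following property. If $\|\tilde X-X\|_F\le b$, $Q\in\mathcal N(f,\tilde X)$ and $f(X')\le f(X)$, then*
$$\langle Q,X'-X\rangle\le\eta\|Q\|_F\|X'-X\|_F .$$

(b) *For almost every $X$ supported on $S$, the set $\{Q_S:Q\in\mathcal N(f,X)\}$ lies in a line.*

(c) *If (Mconvex) succeeds with the first $m-1$ rows of $A$, then $A^TU\in\mathcal N(f,X_0)$ for some nonzero $U\in\mathbb R^{m\times l}$.*

*Proof.* (a) Suppose $X_\nu\to X$ and $Q_\nu\to Q$, with $Q_\nu\in\mathcal N(f,X_\nu)$. If $f(X')<f(X)$, or if $X'$ minimizes $f$, then eventually $f(X')\le f(X_\nu)$. Hence $\langle Q,X'-X\rangle\le0$. Such points $X'$ are dense in $\{f\le f(X)\}$, so $Q\in\mathcal N(f,X)$. By compactness, every unit element of $\mathcal N(f,\tilde X)$ is within $\eta$ of $\mathcal N(f,X)$ once $\tilde X$ is close to $X$. This gives (a).

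(b) If $X$ is not a minimizer, then $\mathcal N(f,X)=\bigcup_{\tau\ge0}\tau\,\partial f(X)$ [14, Corollary 23.7.1]. The restriction of $f$ to matrices supported on $S$ is differentiable almost everywhere. At such a point all subgradients agree on $S$.

The minimizers supported on $S$ form a convex set, and almost every point of it is interior within that subspace. At such a point $Q_S=0$.

(c) The image under $A$ of the descent cone at $X_0$ is a convex cone. It contains no nonzero matrix whose first $m-1$ rows vanish. So it is not the whole space, and it lies in a half-space $\{\langle U,\cdot\rangle\le0\}$. ∎

The next lemma gives the size of a certificate whose rows on $S$ are prescribed.

**Lemma 2.3** (Size of a certificate). *Suppose $m-k$ is at least a constant times $k$. Fix $V\in\mathbb R^{k\times l}$ and let $U_0=A_S(A_S^TA_S)^{-1}V$. Every $U$ with $A_S^TU=V$ satisfies $U^TU\succeq U_0^TU_0$. Moreover, w.h.p.*

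$$(1-o(1))V^TV\preceq(m-k)U_0^TU_0\preceq(1+o(1))V^TV,$$

*where the error terms do not depend on $V$.*

*Proof.* The columns of $U-U_0$ are orthogonal to those of $U_0$, which gives the first claim. Write $V=EC$, where $E\in\mathbb R^{k\times l}$ has orthonormal columns. The matrix $(E^T(A_S^TA_S)^{-1}E)^{-1}$ is standard Wishart of order $l$ with $m-k+l$ degrees of freedom [15, Theorem 3.2.11]. Since $l=o(m-k)$, w.h.p. all its eigenvalues are $(1+o(1))(m-k)$. ∎

We also need two elementary estimates. Chernoff's bound and Stirling's formula give, for an absolute constant $c>0$,

$$\frac{c\,e^{-l\varphi(y)/2}}{\sqrt l\,\max(y,1)}\le\mathbb P(\chi_l^2\ge ly)\le e^{-l\varphi(y)/2}.$$

Since $\varphi$ is convex and $\varphi(0)=0$, it follows that

$$\mathbb P(\chi^2_l\ge s\kappa l)\ge n^{-o(1)}e^{-sL}\quad(0\le s\le1),\qquad \mathbb P(\chi^2_l\ge s\kappa l)\le e^{-sL}\quad(s\ge1).\tag{1}$$

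Next, let $z_t$ be at most $k$ independent vectors of norm at most 1. Chebyshev's inequality in the Frobenius norm gives, w.h.p.,

$$\Big\|\sum_t\big(z_tz_t^T-\mathbb E z_tz_t^T\big)\Big\|\le\sqrt k\,\ln n=o(k/l).\tag{2}$$

## 3. Estimation of the Number of Measurements in (Mconvex)

We begin with the lower bound. The idea is to reveal the rows of $X_0$ one at a time, at rapidly decreasing scales. Each row is ranked by the value of $f$ among the rows that could have appeared in its place. A short prior cannot make many ranks small, and a large rank forces a large entry of the certificate.

**Theorem 3.1** (Lower bound for all schemes). *Fix $\epsilon\in(0,1)$. If $m-k\le(1-\epsilon)(1-\beta)\kappa k$, then every scheme with $B$ nats fails.*

*Proof.* Deleting measurements cannot help. We therefore set

$$m-k=\lfloor(1-\epsilon)(1-\beta)\kappa k\rfloor+1$$

and prove failure with the first $m-1$ rows. Note that $m=kn^{o(1)}$.

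Draw $i_1,\dots,i_k$ uniformly without replacement. Averaging over this draw will give a fixed bad choice of indices. Fix a small constant $\delta>0$. By passing to subsequences, we may assume that $l/L$ either tends to 0 or is bounded away from 0.

**Step 1: Choice of the scales.** Let $X^{(t)}$ be the sum of the first $t$ terms of $X_0$, with $X^{(0)}=0$. Set $c_1=1$.

Once $c_1,\dots,c_t$ are fixed, apply Lemma 2.2(a) at $X^{(t)}$ with $\eta=n^{-2}$. It gives a positive random radius that is valid for all $f\in\mathcal F$. Choose a number $b_t>0$ that lies below this radius with probability at least $1-n^{-2}$. Require all later scales to be at most $b_t/n^2$. Then w.h.p. $\|X_0-X^{(t)}\|_F\le b_t$ for every $t$.

Let $R_t=\{1,\dots,n\}\setminus\{i_1,\dots,i_{t-1}\}$. For $f\in\mathcal F$, define

$$\Omega_t=\big\{(j,v)\in R_t\times\mathbb S:\ f(X^{(t-1)}+c_tr_te_jv^T)\le f(X^{(t)})\big\}.$$

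W.h.p., every $Q\in\mathcal N(f,X_0)$ then satisfies, for all $t$,

$$\langle q^j,v\rangle\le h_t+2n^{-2}\|Q\|_F\quad\text{for all }(j,v)\in\Omega_t,\qquad\text{where }h_t:=\langle q^{i_t},u_t\rangle .\tag{3}$$

**Step 2: A short prior cannot make the ranks small.** Take a $\delta$-net, in operator norm, of $\{M\succeq0:\operatorname{tr}M=l\}$. For each $M'$ in the net, call

$$\mathcal T=\{v\in\mathbb S:|v^TM'v-1|\le2\delta\}$$

a *band*. There are at most $(3l/\delta)^{l^2}=e^{o(k)}$ bands.

Let $\mu_t$ be the uniform probability on $R_t\times\mathbb S$. Define two kinds of rank:

$$p_t=\frac{|\{j:(j,u_t)\in\Omega_t\}|}{|R_t|},\qquad p_t^{\mathcal T}=\begin{cases}\mu_t\big(\Omega_t\cap(R_t\times\mathcal T)\big)&\text{if }u_t\in\mathcal T,\\1&\text{otherwise.}\end{cases}$$

Fix $f$ and condition on the first $t-1$ rows. Each rank is then a distribution function evaluated at a sample from that distribution. To see this for $p_t$, condition also on $g_t$. For $p_t^{\mathcal T}$, condition on $r_t$ and assign the value $+\infty$ to pairs outside the band.

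Hence each rank $p$ satisfies $\mathbb P(p\le y)\le y$, and so $\mathbb E\,p^{-(1-1/L)}\le L$. Markov's inequality gives

$$\mathbb P\Big(\sum_t\ln(1/p_t)>(\beta+\delta)kL\Big)\le L^ke^{-(L-1)(\beta+\delta)k},$$

and the same bound holds for $p_t^{\mathcal T}$. It survives a union bound over all $f\in\mathcal F$ and all bands.

Put $s_t=\big(1-\delta-L^{-1}\ln(1/p_t)\big)_+\in[0,1]$, and define $s_t^{\mathcal T}$ likewise. W.h.p., for all $f$ and $\mathcal T$,

$$\sum_ts_t\ge(1-\beta-2\delta)k,\qquad\sum_ts_t^{\mathcal T}\ge(1-\beta-2\delta)k.\tag{4}$$

Whenever $s_t>0$, we also have

$$|R_t|\,p_t\,e^{-s_tL}\ge\tfrac12ke^{\delta L},\tag{5}$$

and likewise for the band ranks.

**Step 3: Large ranks force large entries.** Condition on all $(i_t,g_t)$. This fixes the selected $f$ and the sets $\Omega_t$, and leaves $A$ standard Gaussian.

Fix a unit vector $z\in\mathbb R^m$ and an index $t$ with $s_t>0$. By (5) and the Gaussian tail estimate, there is $j$ with

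$$(j,u_t)\in\Omega_t\quad\text{and}\quad\langle a_j,z\rangle\ge\sqrt{2s_tL},$$

except with probability $\exp(-ke^{\delta L}n^{-o(1)})$.

Similarly, fix $O\in\mathbb R^{m\times l}$ with orthonormal columns, a band $\mathcal T$, and $t$ with $u_t\in\mathcal T$ and $s_t^{\mathcal T}>0$. The vectors $\xi_j=O^Ta_j$ are independent and standard normal, and their lengths are independent of their directions. By (1) and (5), there is $j$ with

$$(j,\xi_j/\|\xi_j\|)\in\Omega_t\cap(R_t\times\mathcal T)\quad\text{and}\quad\|\xi_j\|^2\ge s_t^{\mathcal T}\kappa l,$$

except with probability $\exp(-ke^{\delta L}n^{-o(1)})$.

We now use a net argument, as in the study of random polytopes [16]. The possible $z$ and $O$ have $n^{-2}$-nets of size at most $(3n^2)^{ml}=\exp(kn^{o(1)})$. So w.h.p. both statements hold for all net points, all $t$ and all bands. Also, w.h.p. $\|A\|\le3\sqrt n$.

Suppose the first $m-1$ rows succeed. Lemma 2.2(c) gives $Q=A^TU\in\mathcal N(f,X_0)$ with $U\ne0$. After rescaling, write $U=OM$, where $O$ has orthonormal columns, $M\succeq0$ and $\operatorname{tr}M=l$.

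We have $\langle q^j,v\rangle=a_j^TOMv$ and $\|Q\|_F\le3l\sqrt n$. Approximate $Uu_t/\|Uu_t\|$ and $O$ by net points and apply (3). The net error and the error in (3) are each at most $1/n$. Therefore

$$h_t\ge\sqrt{2s_tL}\,\|Mu_t\|-2/n\qquad\text{if }s_t>0,\tag{6}$$

$$h_t\ge\sqrt{s_t^{\mathcal T}\kappa l}\ \inf_{v\in\mathcal T}v^TMv-2/n\qquad\text{if }u_t\in\mathcal T\text{ and }s_t^{\mathcal T}>0.\tag{7}$$

(If $Mu_t=0$, then $h_t=0$ and (6) is trivial.)

**Step 4: The entries cannot all be large.** By Lemma 2.2(b), $Q_S$ is a multiple of a matrix determined by the signal. Lemma 2.3 therefore gives, w.h.p.,

$$Q_S^TQ_S\preceq dM^2,\qquad d=(1+o(1))(m-k).$$

Hence $Q_S=ZM$ with $\|Z\|^2\le d$. Indexing the rows of $Z$ by $t$, we have $h_t=\langle z^t,Mu_t\rangle$. Two applications of the Cauchy–Schwarz inequality, with $0/0=0$, yield

$$\sum_t\frac{h_t^2}{\|Mu_t\|^2}\le\|Z\|_F^2\le dl,\qquad\sum_t\frac{h_t^2}{u_t^TMu_t}\le\operatorname{tr}(ZMZ^T)\le dl.\tag{8}$$

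The sets $\{v:v^TKv\ge y\}$, with $K$ symmetric and $y$ real, have VC dimension at most $l^2+1=o(k)$. By uniform convergence [17], w.h.p. the fraction of the $u_t$ in any such set differs from its measure by $o(1)$.

Let $w$ be a top unit eigenvector of $M$. Then $\|Mv\|\ge\|M\|\,|\langle w,v\rangle|$, and the set $\{|\langle w,v\rangle|<\delta/\sqrt l\}$ has measure at most $\delta$. Thus all but $2\delta k$ indices satisfy

$$\|Mu_t\|\ge\delta\|M\|/\sqrt l\ge\delta/\sqrt l .\tag{9}$$

By (4), the $s_t$ at these indices sum to at least $(1-\beta-4\delta)k$.

**Step 5: Contradiction.** First suppose $l/L\to0$. Inequalities (6) and (9), with the first bound in (8), give

$$dl\ge(2-o(1))(1-\beta-4\delta)kL .$$

Since $\kappa\sim2L/l$, this contradicts the choice of $m$ when $\delta$ is small.

Now suppose $l/L$ is bounded away from 0, so that $d=O(k)$. We first show that $M$ has no dominant eigenvalue. By (2) and the second bound in (8),

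$$\sum_t|h_t|\le\sqrt{dl}\,\Big(\sum_tu_t^TMu_t\Big)^{1/2}=O(k\sqrt l).$$

On the other hand, (6), (9) and $\sqrt{s_t}\ge s_t$ show that this sum is at least a positive constant times $k\|M\|\sqrt{L/l}$. Hence $\|M\|=O(l/\sqrt L)$.

For uniform $v\in\mathbb S$, the variable $v^TMv$ has mean 1 and variance at most

$$2\operatorname{tr}(M^2)/l^2\le2\|M\|/l=o(1).$$

By uniform convergence again, all but $o(k)$ indices satisfy $|u_t^TMu_t-1|\le\delta$.

Take the band $\mathcal T$ of a net point within $\delta$ of $M$. It contains all these $u_t$, and $|v^TMv-1|\le3\delta$ throughout it. Now (4), (7) and the second bound in (8) give

$$(1+3\delta)\,dl\ \ge\sum_{t:\,u_t\in\mathcal T}h_t^2\ \ge\ (1-3\delta)^2(1-\beta-2\delta-o(1))\,\kappa kl .$$

For small $\delta$, this also contradicts the choice of $m$. ∎

For the matching upper bound we use the least-squares certificate of Fuchs [18]. It is enough for it to be valid outside a small set of rows.

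**Lemma 3.2** (Sufficient condition). *Fix $\epsilon>0$, the signal $X_0$ and a matrix $V\in\mathbb R^{k\times l}$. Suppose $\partial f(X_0)$ contains every $Q$ with $Q_S=V$ and $\|q^j\|\le1$ for $j\notin S$. If*

$$m-k\ge\max\{(1+\epsilon)\kappa l\|V\|^2,\ \epsilon k\},$$

*then (Mconvex) succeeds w.h.p., uniformly in these data.*

*Proof.* Let $Q=A^TU_0$, with $U_0$ as in Lemma 2.3. W.h.p.

$$\|U_0\|^2\le\frac{1+o(1)}{(1+\epsilon)\kappa l}.$$

Given $A_S$, the rows $q^j$ with $j\notin S$ are $N(0,U_0^TU_0)$. Choose $\delta>0$ with $(1-\delta)^2(1+\epsilon)>1+\epsilon/2$, and let

$$J=\{j\notin S:\|q^j\|>1-\delta\}.$$

By (1), the conditional mean of $|J|$ is at most $ke^{-\epsilon L/2}$. So w.h.p. $|J|\le ke^{-\epsilon L/4}$. The chi-square bound also gives $\max_{j\notin S}\|q^j\|\le\ln n$ w.h.p.

Let $Z\ne0$ satisfy $AZ=0$. Since $A_S$ is injective, $Z_{S^c}\ne0$. Using $\langle Q,Z\rangle=0$, we get

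$$f(X_0+Z)-f(X_0)\ge\sum_{j\notin S}\big(\|z^j\|-\langle q^j,z^j\rangle\big)\ge\delta\|Z_{S^c}\|_{2,1}-(\ln n)\|Z_J\|_{2,1}.\tag{10}$$

Projecting away the range of $A_S$ shows that the columns of $Z_{S^c}$ lie in the kernel of a standard Gaussian $(m-k)\times(n-k)$ matrix. By the Garnaev–Gluskin estimate [19], w.h.p. every $z$ in that kernel satisfies

$$\|z\|\le C\sqrt{\ln n/(m-k)}\,\|z\|_1 .$$

Apply this to $z=Z_{S^c}\xi$, use $\|z_J\|_1\le\sqrt{|J|}\,\|z\|$, and average over $\xi\sim N(0,I_l)$. Averaging over directions in this way goes back to [20]. We obtain

$$\|Z_J\|_{2,1}\le C\sqrt{|J|\ln n/(m-k)}\ \|Z_{S^c}\|_{2,1}.$$

The coefficient is $o(1/\ln n)$, so the right side of (10) is positive. ∎

**Theorem 3.3** (Optimal prior information). *The class of all schemes with $B$ nats has threshold $k+(1-\beta)\kappa k$. It is attained by naming a subset $T$ of the support and minimizing $\|X_{T^c}\|_{2,1}$.*

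*Proof.* Theorem 3.1 is the lower bound. For the upper bound, fix a small $\delta>0$. Let $T$ consist of the $s=\lfloor(\beta-\delta)_+k\rfloor$ smallest indices of $S$. For large $n$ there are at most $\binom ns\le e^B$ possible sets $T$.

Lemma 3.2 applies with the matrix $V$ whose rows are $0$ on $T$ and $u^i$ on $S\setminus T$. By (2), w.h.p. $l\|V\|^2=k-s+o(k)$. Taking $\delta$ small in terms of $\epsilon$ completes the proof. ∎

The optimal decoder is the MMV form of Modified-CS [21]. Each $L$ nats locate one row and save $\kappa$ measurements, and by Theorem 3.1 no other use of them saves more.

## 4. Comparison of Prior Information

We now measure two other uses of prior information against this optimum.

### 4.1 Prior Information with a Superset of the Support

Suppose the prior is one of at most $e^B$ sets $T\supset S$, and the decoder solves (ML1) with the rows outside $T$ fixed at zero.

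**Theorem 4.1** (Supersets). *These schemes have threshold $k+\kappa_\beta k$, where $\varphi(\kappa_\beta)=2(1-\beta)L/l$. Moreover,*

$$\kappa_\beta\ge(1-\beta)\kappa+\beta .$$

*Proof.* For small $\delta>0$, put $N_\pm=\lfloor ke^{(1-\beta\pm\delta)L}\rfloor$.

The fraction of supports contained in a listed set of size at most $N_-$ is at most $e^B(N_-/n)^k=o(1)$. For every other support, success requires success of (ML1) in dimension $N_-$ with the same row directions. The success probability of (ML1) does not depend on the scales or on the position of the support. So Theorem 3.1 applies in dimension $N_-$ with no prior.

Conversely, let $\beta>\delta$. A random set of size $N_+$ contains a given support with probability at least $(N_+/(en))^k$. Thus some $n^2(en/N_+)^k\le e^B$ such sets cover all supports. Apply Theorem 3.3 in dimension $N_+$ with no prior. If $\beta=0$, use the full index set.

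The inverse of $\varphi$ on $[1,\infty)$ is concave and equals 1 at 0. This allows us to let $\delta\to0$ in both bounds, and it gives the last inequality. ∎

So the superset threshold exceeds the optimum by at least $\beta k$. This is a first-order loss as soon as $l$ is of order $\ln n$.

### 4.2 Prior Information Used through (ML1P)

Here $W$ is selected from at most $e^B$ matrices. We even allow $\lambda\ge0$ to be an arbitrary function of $X_0$.

**Theorem 4.2** (Best performance of (ML1P)).

(a) *If $l/L\to0$, then (ML1P) with $\lambda=1$ and a suitable prior attains the threshold of Theorem 3.3.*

(b) *If $l/L\to\infty$, then the class of (ML1P) schemes has threshold $k+(1-\beta/2)k$.*

*Proof.* **Upper bounds.** Take $T$ and $s$ as in Theorem 3.3, and let $\lambda=1$. Set $w^i=nv^i$ for $i\in T$, with unit vectors $v^i$, and $w^i=0$ elsewhere. Apply Lemma 3.2 to half the objective. The rows of $V$ are $u^i$ on $S\setminus T$, and w.h.p. they are $(u^i-v^i)/2+O(n^{-1+o(1)})$ on $T$.

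For (a), round $u^i$ to the lattice $(\delta/\sqrt l)\mathbb Z^l$ and normalize to obtain $v^i$. This takes at most $(C/\delta)^l$ values, so the extra cost is $o(kL)$ nats. We have $\|u^i-v^i\|\le\delta$. Symmetry under signed permutations then gives

$$\mathbb E(u^i-v^i)(u^i-v^i)^T\preceq(\delta^2/l)I .$$

By (2), $l\|V\|^2\le k-s+\delta^2k+o(k)$.

For (b), let the $v^i$ cycle through the standard basis, at no extra cost. By (2), $l\|V\|^2=k-s/2+o(k)$, and $\kappa\to1$. In both cases, take $\delta$ small.

**Lower bound in (b).** Set $m-k=\lfloor(1-\epsilon)(1-\beta/2)k\rfloor$ and draw the support uniformly. Let $T$ now be the support of the selected $W$. Put $v^i=w^i/\|w^i\|$ for $i\in T$ and $\rho_i=\langle u^i,v^i\rangle$ for $i\in S\cap T$.

For each fixed $W$ in the list, we have

$$\mathbb E e^{l\rho_i^2/4}\le\sqrt2,\qquad \mathbb P(|S\cap T|\ge y)\le2^k(|T|/n)^y .$$

A union bound over the list shows that w.h.p.

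$$\sum_{i\in S\cap T}\rho_i^2\le\frac{4(B+k)}l=o(k),\qquad |S\cap T|\le\frac{\beta+\delta}{1-\delta}\,k\quad\text{if }|T|\le ke^{\delta L}.\tag{11}$$

If $X_0$ is optimal, some $Q=A^TU$ is a subgradient of the objective at $X_0$. Almost surely $x_0^i\ne w^i$ for all $i\in S$, so $Q_S$ is determined by the signal. By Lemma 2.3,

$$\|Q_S\|_F^2\le(1+o(1))(m-k)\|U\|_F^2.\tag{12}$$

On $S\setminus T$ we have $\|q^i\|=1+\lambda$. On $S\cap T$, the vector $x_0^i-w^i$ lies in the cone spanned by $u^i$ and $-v^i$. Its cosine with $u^i$ is therefore at least $-\rho_i$, and

$$\|q^i\|^2\ge1+\lambda^2-2\lambda|\rho_i|\ge\max\Big\{1-\rho_i^2,\ \tfrac12(1+\lambda)^2(1-|\rho_i|)\Big\}.\tag{13}$$

For any set $J$ determined by the signal with $|J|/m\to\infty$, the smallest singular value of $A_J^T$ is w.h.p. $(1-o(1))\sqrt{|J|}$. We use this in two cases.

*Case 1: $|T|\le ke^{\delta L}$.* All rows outside $S$ satisfy $\|q^j\|\le1+\lambda$. Taking $J=S^c$ gives $\|U\|_F^2\le(1+o(1))(1+\lambda)^2$. Then (11)–(13) give

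$$m-k\ge k-\tfrac12|S\cap T|-o(k),$$

which is a contradiction for small $\delta$.

*Case 2: $|T|>ke^{\delta L}$.* Take $J=T\setminus S$, and let $D$ have rows $v^j$ for $j\in J$. These rows satisfy $\|q^j+\lambda v^j\|\le1$. Expanding the square and minimizing over $\lambda$ gives

$$|J|\ge\|A_J^TU+\lambda D\|_F^2\ge\|A_J^TU\|_F^2-\|U\|_F^2\,\|A_JD\|_F^2/|J| .$$

Since $\mathbb E\|A_JD\|_F^2=m|J|=o(|J|^2)$, w.h.p. $\|U\|_F^2\le1+o(1)$. Now (11)–(13) give $m-k\ge k-o(k)$, again a contradiction. ∎

The two parts of Theorem 4.2 reflect the price of the cosine term. Locating a row costs $L$ nats, while describing its direction costs on the order of $l$ nats. For small $l$, the direction is almost free. For large $l$, it is unaffordable, and (ML1P) cannot use a location fully without it.

## 5. Conclusion

We have determined the first-order trade-off between prior information and measurements, over all convex programs, for MMVs with a common Gaussian matrix. Naming nonzero rows is optimal throughout the range $l=n^{o(1)}$. Supersets of the support and (ML1P) are optimal when $l\ll\ln n$, but not when $l\gg\ln n$.

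The results concern sublinear sparsity, worst-case row scales, and priors that do not depend on $A$. Linear sparsity remains open, as does the exact threshold of (ML1P) when $l$ is comparable to $\ln n$.

## References

[1] S.-W. Hu, G.-X. Lin, S.-H. Hsieh, W.-J. Liang, and C.-S. Lu, "Performance analysis of joint-sparse recovery from multiple measurement vectors with prior information via convex optimization," arXiv:1509.06655.

[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250.

[3] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, 2011.

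[5] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953.

[7] "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[8] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054.

[9] M. Díaz, M. Junca, F. Rincón, and M. Velasco, "Compressed sensing of data with a known distribution," arXiv:1603.05533.

[10] S. Daei, F. Haddadi, and A. Amini, "Exploiting prior information in block sparse signals," arXiv:1804.08444.

[11] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

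[12] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[13] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[16] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

[17] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[18] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

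[19] A. Yu. Garnaev and E. D. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, 1984.

[20] M.-J. Lai and Y. Liu, "The null space property for sparse recovery from multiple measurement vectors," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[21] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.
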